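# Hardness of approximating chromatic disk covers with many strips and mixed covers by disks and squares

Claude

*Autonomous unpublished manuscript*

**Keywords:** Chromatic disk cover; Geometric set cover; Half-disks; Monotone expander; Hardness of approximation

## Abstract

In the *Min-Weight Chromatic Disk Cover* (**MWCDC**) problem, horizontal lines divide a point set among $m$ strips. A red unit disk covers only points in strips below its center, and a blue one only points in strips above it. Zou et al. solved the problem in polynomial time for constant $m$. We ask what happens when $m$ is part of the input. We show that it is then NP-hard to approximate within some constant $1+\varepsilon_0$, even with unit weights. Under the Exponential Time Hypothesis, this ratio cannot be reached in time $n^{O(m^{1-\eta})}$ for any $\eta>0$, whereas their exact algorithm takes time $n^{O(m)}$. The hard instances use translates of only two convex bodies, the upper and the lower unit half-disk. We also prove NP-hardness of approximation for covering by disks of radius 1 together with axis-parallel squares of any one fixed rational side length strictly between 1 and 2.

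## 1. Introduction

Choosing cheap transmitters to serve the clients of a wireless network is a weighted disk cover problem. Ambühl et al. [1] obtained the first constant ratio for unit disks, using a dynamic program for points in one strip and disks centered outside it. Zou et al. [23] and Erlebach and Mihalák [16] reached $4+\varepsilon$ by treating several strips together. Li and Jin [19] later found a polynomial-time approximation scheme (**PTAS**).

The algorithm of [23] rests on the following problem. The input consists of $m+1$ horizontal lines, a set $P$ of points between the outermost lines, and a set $\mathcal D$ of weighted disks of radius 1, each red or blue. No point or center lies on a line. A red disk *chromatically covers* those of its points that lie in lower strips than its center, and a blue disk those in higher strips. The **MWCDC** asks for a cheapest subset of $\mathcal D$ that chromatically covers $P$. With $n=|P|+|\mathcal D|$, the dynamic program of [23] takes time $n^{O(m)}$.

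Does the **MWCDC** have a PTAS when $m$ is unbounded? As the lines become dense, red disks turn into lower half-disks and blue disks into upper half-disks. These model antennas that face one of two opposite directions.

Earlier work does not decide the question. Translates of one convex body are pseudo-disks, for which unweighted covering has a PTAS [5]. On the other side, Har-Peled [17] and Chan and Grant [11] proved APX-hardness for fat planar objects of nearly equal size; see also [8]. Their reductions adjust the shape of each object, so the number of shapes grows with the instance. We know of no earlier APX-hardness result for covering by translates of finitely many fixed convex bodies in the plane. (A body is compact and has nonempty interior.)

In this paper, we show that the answer is negative unless P = NP, so two bodies are enough for hardness. The half-disks may also be replaced by a disk of radius 1 and a square of fixed rational side $\lambda\in(1,2)$. The cause is an interaction between corners and arcs. Moving an object by about $\delta^2$ does not affect which of several $\delta$-spaced points its corner covers, but it can change which one its arc covers. A row of translates can therefore implement any increasing map.

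To use this, we need a hardness gap for vertex cover on graphs built from a few increasing maps. The closest published result that we know concerns graphs of bounded twin-width [9] and does not provide this structure. We therefore prove the gap from standard PCP tools and the monotone expanders of Bourgain and Yehudayoff [10].

Section 2 derives the main theorem from a geometric statement and a combinatorial one. These are proved in Sections 3 and 4, respectively. Section 5 lists open questions.

## 2. Preliminaries and main results

### 2.1. Chromatic covers and half-disks

Given points and colored disks, draw a line between every two consecutive distinct ordinates of points and centers, and one more at each end. Then $m\le n$. A red disk chromatically covers exactly those of its points that are strictly below its center, and symmetrically for blue. Thus covering by upper and lower unit half-disks, with no point on a boundary, is a special case of the **MWCDC**.

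Known algorithms give the following upper bounds.

**Lemma 2.1.** *For unbounded $m$, the **MWCDC** has a randomized polynomial-time constant-factor approximation. With unit weights and only one color, it has a PTAS.*

**Proof.** A red disk acts as a cap, cut off by a horizontal chord below its center. Enlarge the common radius slightly and perturb the caps into general position, without changing the covered points. The arcs of two caps cross at most once. The higher chord misses the other cap, and the lower chord crosses the other arc at most twice. By parity, the boundaries cross at most twice. So the caps of one color are pseudo-disks, and [5] gives the PTAS.

For two colors, solve the covering linear program and assign each point to a color from which it receives at least $1/2$. Double the solution and round each color separately. For weighted pseudo-disks, rounding loses only a constant factor [12]. ∎

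### 2.2. Three-level graphs

An *increasing map* is a strictly increasing partial map between linearly ordered sets. In a *three-level graph* $H$, each vertex is a pair $(j,t)$ with *level* $j\in\{-1,0,1\}$ and *position* $t\in\{1,\dots,\nu\}$, where $\nu\ge2$. There are two kinds of edges.

- A *short edge* joins $(j,t)$ and $(j,t+1)$.
- A *link* goes from a tail $(j,t)$ to a head $(j\pm1,x)$.

Each vertex is the tail of at most one link. For each ordered pair of adjacent levels, the links from the first to the second form an increasing map. Let $H^\circ$ be obtained by subdividing every link once, and let $\tau$ denote the minimum size of a vertex cover.

A cover instance *represents* a graph if its objects correspond to the vertices, its points correspond to the edges, and each point is covered by exactly the objects of its two ends.

**Theorem 2.2.** *Given a three-level graph $H$, one can construct in polynomial time, with rational coordinates,*

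1. *a representation of $H$ by upper and lower unit half-disks;*
2. *for any fixed rational $\lambda\in(1,2)$, a representation of $H^\circ$ by disks of radius 1 and axis-parallel squares of side $\lambda$.*

*No point lies on the boundary of an object.*

**Theorem 2.3.** *There are a constant $\varepsilon_0>0$ and a polynomial-time algorithm that turns a 3SAT formula with $n$ clauses into integers $\kappa,\kappa^\circ$ and a three-level graph $H$ with at most $n^{1+o(1)}$ vertices and maximum degree at most 3, such that:*

- *if the formula is satisfiable, then $\tau(H)\le\kappa$ and $\tau(H^\circ)\le\kappa^\circ$;*
- *otherwise, $\tau(H)>(1+\varepsilon_0)\kappa$ and $\tau(H^\circ)>(1+\varepsilon_0)\kappa^\circ$.*

Together they give our main result.

**Theorem 2.4.** *The following problems are NP-hard to approximate within $1+\varepsilon_0$:*

1. *covering by upper and lower unit half-disks, and hence the **MWCDC** with $m$ in the input;*
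2. *covering by disks of radius 1 and axis-parallel squares of side $\lambda$, for each fixed rational $\lambda\in(1,2)$.*

*This holds with unit weights, when each point is covered by two objects and each object covers at most three points.*

*Under the Exponential Time Hypothesis (ETH), for every $\eta>0$, none of them has a $(1+\varepsilon_0)$-approximation in time $2^{O(n^{1-\eta})}$, where $n$ counts points and objects. Nor does the **MWCDC** have one in time $n^{O(m^{1-\eta})}$.*

**Proof.** The covers of a representing instance are the vertex covers of its graph, so NP-hardness follows from Theorems 2.2 and 2.3. The reduction has almost linear size, and ETH excludes algorithms for 3SAT that are subexponential in the number of clauses [18]. The last claim follows because $m\le n$ in our instances. ∎

## 3. Geometric representation of three-level graphs

### 3.1. Corners and arcs

Fix a rational unit vector $u=(u_1,u_2)$ with $u_1,u_2>0$. Put $e=(u_2,-u_1)$ and $v=\frac34(u_2,u_1)$. Let $\delta=c/\nu^2$, where $c>0$ is a sufficiently small rational constant, and write
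$$[x,y]=x\delta\, e+y\delta^2u .$$

**Lemma 3.1.** *Let $o$ be a point, $1\le x,t\le\nu$, $|y|,|h|\le10\nu^2$, and $p=o+[x,y]$.*

*(a) Let $Q$ be an upper half-disk with its left corner at $o-\delta v+[t,h]$, or a lower half-disk with its right corner at $o+\delta v+[t,h]$. If $2(x-t)$ is an integer, then $p\in Q$ exactly when $|x-t|\le\frac12$. The same holds for an axis-parallel square of side $\lambda\geq1$ with its lower-left corner at the first point or its upper-right corner at the second.*

*(b) The unit disk centered at $o-u+[t,h]$ contains $p$ exactly when $y<h-(x-t)^2/2$. The one centered at $o+u+[t,h]$ contains $p$ exactly when $y>h+(x-t)^2/2$. In each case we assume that the two sides differ by at least $\frac14$.*

*In all cases $p$ is not on the boundary.*

**Proof.** (a) Relative to the left corner, $p$ has coordinates
$$X=\delta u_2\left(\tfrac34+x-t\right)+O(\nu^2\delta^2),\qquad Y=\delta u_1\left(\tfrac34-x+t\right)+O(\nu^2\delta^2).$$
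Near this corner, the square is given by $X,Y\ge0$. The half-disk is given by $Y\ge0$ and $2X\ge X^2+Y^2$, where $X^2+Y^2=O(\nu^2\delta^2)$. The main terms have absolute value $\Omega(\delta)$, while $\nu^2\delta^2=c\delta$. So their signs decide membership. The other corner is symmetric.

(b) The squared distance from $p$ to the first center is
$$1+2\delta^2\left(y-h+(x-t)^2/2\right)+(y-h)^2\delta^4,$$
and the last term is $O(c^2\delta^2)$. The second center is symmetric. ∎

The parameter $h$ plays no part in (a). We use it in (b) to direct each arc to a prescribed point.

**Lemma 3.2.** *Let $t_1<\dots<t_k$ and $x_1<\dots<x_k$ be rationals in $[1,\nu]$, with consecutive differences at least 1. One can compute $h_i\in[-2\nu^2,-\nu^2/2]$ such that the functions $f_i(x)=h_i-(x-t_i)^2/2$ satisfy*
$$f_{i+1}(x)-f_i(x)=(t_{i+1}-t_i)\left(x-\frac{x_i+x_{i+1}}2\right).\tag{1}$$
*Consequently, $f_l(x_l)\ge f_i(x_l)+\frac12$ whenever $i\ne l$.*

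**Proof.** Set $A_1=0$ and $A_{i+1}=A_i+(t_{i+1}-t_i)(x_i+x_{i+1})/2$, so that $0\le A_i\le\nu^2$. Take $h_i=t_i^2/2-A_i-\nu^2$. Expanding gives (1). At $x=x_l$, the right side of (1) is at least $\frac12$ for $i<l$ and at most $-\frac12$ for $i\ge l$. ∎

### 3.2. Red and blue half-disks

**Proof of Theorem 2.2(1).** Take $u=(\frac35,\frac45)$ and define the *sites* $o_j=j\,(u+(1,0)-\delta v)$. Apply Lemma 3.2 to each of the four increasing maps of links, with tail positions $t_i$ and head positions $x_i$. Each tail thereby receives a number $h$ and a function $f$. Give all other vertices $h=-4\nu^2$.

If $(j,t)$ is the tail of a downward link, represent it by the lower half-disk centered at $o_{j-1}+u+[t,-h]$. Its right corner is $o_j+\delta v+[t,-h]$. Otherwise use the upper half-disk centered at $o_{j+1}-u+[t,h]$. Its left corner is $o_j-\delta v+[t,h]$.

The points are as follows, where $f$ is the function of the link's tail.

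| Edge | Point |
|---|---|
| short edge between $(j,t)$ and $(j,t+1)$ | $o_j+[t+\frac12,\,0]$ |
| upward link with head $(j,x)$ | $o_j+[x,\,f(x)-\frac14]$ |
| downward link with head $(j,x)$ | $o_j+[x,\,-f(x)+\frac14]$ |

Points of upward links have $-3\nu^2\le y\le-2$, and points of downward links have $2\le y\le3\nu^2$.

Consider the upper half-disk $Q$ of a vertex $(j,t)$. In direction $u$, its extreme points are its left corner and the point $o_{j+1}+[t,h]$. Hence it covers points only at sites $o_j$ and $o_{j+1}$.

At $o_j$, Lemma 3.1(a) shows that $Q$ covers exactly the points of the short edges at $(j,t)$ and of the links with head $(j,t)$.

At $o_{j+1}$, all points are above the center of $Q$, so Lemma 3.1(b) decides membership. Since $h\le-2$, no point with $y\ge0$ is covered. If $(j,t)$ is the tail of a link, then by Lemma 3.2, $Q$ covers the point of that link and misses those of the other upward links, each with margin at least $\frac14$. If it is not a tail, then $h=-4\nu^2$ and $Q$ covers nothing at this site.

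Thus $Q$ covers precisely the points of the edges at its vertex. Lower half-disks are symmetric. ∎

All points of this instance lie in three clusters, whose diameters tend to zero with $c$.

### 3.3. Disks and squares

**Proof of Theorem 2.2(2).** Since $1<\lambda<2$, we can choose $u$ close enough to $(1,0)$ that
$$2u_1>\lambda,\qquad \sigma:=u_1+u_2<\min\{\lambda,\tfrac43\}.$$
Use the six sites $o_j=2ju$ and $o'_j=o_j+(\lambda,\lambda)-2\delta v$, for $j\in\{-1,0,1\}$. Represent $(j,t)$ by the square with opposite corners $o_j-\delta v+[t,0]$ and $o'_j+\delta v+[t,0]$. Represent a short edge between $(j,t)$ and $(j,t+1)$ by the point $o_j+[t+\frac12,4j\nu^2]$.

Let $j\in\{-1,0\}$ and $\theta=3(j+1)\nu^2$. List the upward links between levels $j$ and $j+1$ in increasing order, with positions $x_i$ in level $j$ and $x_i'$ in level $j+1$. Apply Lemma 3.2 to the sequences $t_i=(x_i+x'_i)/2$ and $x'_i$. Put $g_i(x)=h_i+(x-t_i)^2/2$. By (1),
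$$g_{i+1}(x)-g_i(x)=(t_{i+1}-t_i)\left(\frac{x_i+x_{i+1}}2-x\right),$$
so $g_l(x_l)\le g_i(x_l)-\frac12$ for $i\ne l$.

Represent the subdivision vertex of link $i$ by the disk centered at $o_j+u+[t_i,h_i+\theta]$. Represent its two edges by
$$o_j+[x_i,\ \theta+g_i(x_i)+\tfrac14],\qquad o_{j+1}+[x'_i,\ \theta+f_i(x'_i)-\tfrac14].$$
Treat the downward links between these levels in the same way, using $o'_j$ and $o'_{j+1}$.

We first check each object at its own two sites. The squares are correct by Lemma 3.1(a). By Lemma 3.1(b), a disk covers its two points and no other point of its list. At $o_0$ and $o_0'$, the disks and points with $j=-1$ are confined to $y\le-2$, and those with $j=0$ to $y\ge\nu^2$. These lists therefore affect neither each other nor the short-edge points at $y=0$. At $o_1$ the disks reach only $y\le3\nu^2$, and at $o_{-1}$ only $y\ge-2\nu^2$. So they miss the short-edge points there too.

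It remains to exclude the other four sites. For small $c$, it suffices to show that they lie strictly outside the object when $\delta=0$.

Relative to the lower-left corner of a square, they have abscissas $2ku_1$ or $\lambda+2ku_1$, with $k$ a nonzero integer. These lie outside $[0,\lambda]$.

Relative to the center of a disk, they have the form $\pm3u$ or $\pm(\lambda,\lambda)+ku$ with $|k|\in\{1,3\}$. For $|k|=1$, the squared distance is at least $2\lambda^2-2\lambda\sigma+1>1$. For $|k|=3$, it is at least $2\lambda^2-6\lambda\sigma+9>2(\lambda-2)^2+1$. ∎

## 4. A vertex cover gap for three-level graphs

We now prove Theorem 2.3. The argument follows the pattern of PCP composition [2]. Routing a PCP through a fixed network appears in [21]. Fault-tolerant routing was used for this purpose in [4], and such networks were composed with themselves in [3]. We use an abelian network, because its translations can be turned into increasing maps.

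We rely on four published results.

- **(T1)** [10] For every $n$, one can construct in polynomial time $O(1)$ increasing maps $g$ on $\{1,\dots,n\}$ such that, in the graph with edges $\{x,g(x)\}$, each set $A$ of size at most $n/2$ has $\Omega(|A|)$ outgoing edges. (For small $n$, use a path.) Hence, in any labeling, the number of vertices without the most frequent label is at most a constant times the number of edges whose ends differ.
- **(T2)** [13, Section 9] A circuit of size $b$ can be turned in polynomial time into a *tester*: $b\,\mathrm{polylog}\,b$ binary constraints on its input bits and on auxiliary variables over a constant alphabet. Every accepted input extends to a satisfying assignment. An assignment whose input part is at relative distance at least $\alpha$ from every accepted input violates an $\Omega(\alpha)$ fraction of the constraints.
- **(T3)** [22] There are polynomial-time constructible systematic binary codes of constant rate and constant relative distance, with encoding circuits of linear size.
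- **(T4)** [6] If $f:\mathbb F_2^r\to\mathbb F_2$ violates $f(z)+f(z')=f(z+z')$ for a fraction $\phi$ of the pairs, then it is within relative distance $\phi$ of a linear function.

### 4.1. Ordered and periodic systems

An *ordered system* has a linearly ordered set $V$ of $N$ variables with $b$-bit labels, and $D$ *families* of constraints. A family consists of increasing maps $\psi_1,\dots,\psi_k$ on $V$ with a common domain. For each $x$ in that domain, it has a constraint on $\psi_1(x),\dots,\psi_k(x)$, given by a circuit of size $O(b)$. The arity $k$ is always constant. The *gap* is the least number of violated constraints divided by $ND$.

The system is *simple* if $D=O(1)$ and each family constrains the pairs $(x,\psi(x))$ for one increasing map $\psi$. Fixed points are allowed.

A *periodic system* is defined in the same way, but its variable set is $V\times\mathbb Z_q^r$ and its maps have the form $(x,y)\mapsto(\psi_i(x),y+z_i(x))$, with $\psi_i$ increasing. Its constraints may depend on both $x$ and $y$.

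A transformation is *faithful* if it preserves satisfiability and lowers the gap by at most a constant factor. All our transformations take time polynomial in their input and output sizes. We compose only a fixed number of them, so constants may depend on earlier constants. Products are ordered lexicographically.

The first lemma adapts the monotone replacement product of Dvir and Wigderson [15].

**Lemma 4.1.** *An ordered system can be faithfully transformed into a simple system with $DN$ variables and $O(b)$-bit labels.*

**Proof.** Let $\psi_{j1},\dots,\psi_{jk}$ be the maps of family $j$. The new variable $(j,x)$ holds its *own* label for $x$, and claimed labels for $\psi_{j1}(x),\dots,\psi_{jk}(x)$.

For each $i$, the map $(j,x)\mapsto(j,\psi_{ji}(x))$ is increasing. Along it, check that the claimed labels satisfy the old constraint and that the $i$-th equals the own label of the target. For each map $g$ of (T1) on $\{1,\dots,D\}$, check equality of own labels along $(j,x)\mapsto(g(j),x)$. Satisfiability is preserved.

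Suppose that an assignment violates $E$ new constraints. Give each $x$ its most frequent own label. By (T1), only $O(E)$ own labels deviate from these. A violated old constraint has a violated check or a deviating target, and each deviating variable is a target at most $k$ times. So $O(E)$ old constraints are violated. ∎

**Lemma 4.2.** *A periodic system can be faithfully transformed into an ordered system with the same label length. The numbers of variables and families grow by factors $(2r)^{O(r)}$.*

**Proof.** Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Put $K=2r$ and $L=rK$, and let
$$\Xi=\{0,\dots,K-1\}^r,\quad W=\{0,\dots,L-1\}^r,\quad B=\{0,\dots,q(L+K)-1\}^r.$$
Then $|B|\le3q^r|W|$. The new variable set is $V\times B$.

Lift each family to the maps $(x,p)\mapsto(\psi_i(x),p+z_i(x))$, using integer addition and the constraint of $(x,p\bmod q)$. Repeat it $|\Xi|$ times. For each $\xi\in\Xi$, add $D$ copies of the family of equalities along $(x,p)\mapsto(x,p+q\xi)$. Each family is defined wherever all its images are in $V\times B$. These maps are increasing, and a satisfying assignment lifts.

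Let $A$ be an assignment whose violations, normalized as in the gap, equal $\phi$. Let $g(x,p)$ be the fraction of $\xi$ whose equality at $(x,p)$ is violated. Its mean is at most $2\phi$. For $w\in W$, define $A_w(x,y)=A(x,y+qw)$.

Suppose that $A_w$ violates a constraint at $(x,y)$, while $A$ satisfies its lift at $p=y+qw$. Then, for some $i$, the labels of $A$ at $(x',p+z_i(x))$ and $(x',p')$ differ, where
$$x'=\psi_i(x),\qquad p'=\big((y+z_i(x))\bmod q\big)+qw.$$
We have $p+z_i(x)=p'+q\zeta$ with $\zeta\in\{0,1\}^r$. At least half of the $\xi\in\Xi$ satisfy $\xi+\zeta\in\Xi$. For each of them, both variables are compared with $(x',p'+q(\xi+\zeta))$. Therefore
$$g(x',p+z_i(x))+g(x',p')\ge\tfrac12 .$$

For a fixed family and fixed $i$, each of $(x,p)$, $(x',p+z_i(x))$ and $(x',p')$ determines $(x,y,w)$. Summing, the assignments $A_w$ have $O(\phi D|V||B|)$ violations in total. One of them has $O(\phi D|V|q^r)$. ∎

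### 4.2. Shortening the labels

#### 4.2.1. Tables

Consider a simple system with maps $\psi_1,\dots,\psi_D$. A *table of height $s$* has cells $(x,a)$, for $x\in V$ and $1\le a\le s$, each holding $O(1)$ bits. A *column constraint* joins two distinct cells with the same $x$. For each $j,x,a$, there is at most one *row constraint*, which joins $(x,a)$ and $(\psi_j(x),a)$. Every cell is in $O(1)$ constraints. The gap of a table is normalized by $sN$.

**Lemma 4.3.** *There is $s_0=b\,\mathrm{polylog}\,b$ such that a simple system can be faithfully transformed into a table of any prescribed height $s\ge s_0$.*

**Proof.** Encode labels by (T3), with length $\ell=O(b)$ and distance $\Delta=\Omega(\ell)$. Column $x$ stores $D+1$ words. Word 0 is meant to encode the label of $x$, and word $j$ that of $\psi_j(x)$. The $i$-th *input cell* holds the $i$-th bits of all these words.

Add the tester (T2) for the statement that all the words are codewords and that their messages satisfy the constraints on the pairs $(x,\psi_j(x))$. Let $M=\lfloor s/6\rfloor$. By the choice of $s_0$, this exceeds both $\ell$ and the size of the tester. Repeat all tester constraints equally often, so that they number between $M$ and $2M$.

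Give each occurrence of a cell in a tester constraint its own copy. Make $\lceil M/\ell\rceil$ further copies of each input cell, in rows independent of $x$. In these rows, check that the bit of word $j$ in column $x$ equals the bit of word 0 in column $\psi_j(x)$. As in [20], join all copies of a cell by equalities along an expander. Each column uses at most $6M$ cells; pad it to height $s$. Satisfiability is preserved.

Take an assignment with $E$ violations, and replace the copies of each cell by their most frequent value. By (T1), $O(E)$ violations remain. Label $x$ by decoding word 0 to a nearest codeword.

Suppose that the input of column $x$ is at distance less than $\Delta/4$ from an accepted input, and that its word $j$ is at distance less than $\Delta/4$ from word 0 of column $\psi_j(x)$. Then both decoded labels agree with that accepted input, so they satisfy their constraint. Hence each violated old constraint accounts for $\Omega(M)$ violated tester or row constraints. Each of these is counted at most $D$ times, so $O(E/s)$ old constraints are violated. ∎

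#### 4.2.2. Routing in an abelian group

Let $r\ge2$ and $\mu=\lceil\log_2r\rceil$, let $q\ge r(\mu+1)^3$ be prime, and put $\Gamma=\mathbb F_q^r$. Choose distinct $p_1,\dots,p_r\in\{0,1\}^\mu$. By interpolation, there is a map $w:\mathbb F_q^\mu\to\Gamma$ with multilinear coordinates such that $w(p_i)$ is the basis vector $e_i$. Define the multiset
$$Z=\{\alpha w(p):\alpha\in\mathbb F_q,\ p\in\mathbb F_q^\mu\}.$$
The *network* has an edge $(y,z)$ between $y$ and $y+z$ for each $y\in\Gamma$ and $z\in Z$.

**Lemma 4.4.** *For each permutation $\pi$ of $\Gamma$, one can construct sets $R_a\ni a,\pi(a)$, for $a\in\Gamma$, with each element of $\Gamma$ in at most $q^{O(\mu^2)}$ of them, such that the following holds. If any fraction $\phi$ of the edges is deleted, then for all but an $O(\phi)$ fraction of $a$, a surviving path inside $R_a$ joins $a$ to $\pi(a)$.*

**Proof.** By Beneš routing [7], $\pi$ is an efficiently computable product of $2r-1$ permutations, each of which changes only one fixed coordinate. This gives each $a$ a route of $2r$ positions. Let $U$ be the set of sums of at most $2\mu+4$ elements of $Z$, and let $R_a$ be the union of the sets $y+U$ over the positions $y$ of the route. Each element lies in at most $2r|U|=q^{O(\mu^2)}$ sets. We may assume $\phi\le1/200$.

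*Sampling.* The operator $f\mapsto\mathbb E_{z\in Z}f(\cdot+z)$ has eigenvalue $\Pr_p[\langle\xi,w(p)\rangle=0]$ at the character $\xi$. For $\xi\ne0$, this is at most $\mu/q$ by the Schwartz–Zippel lemma. So if $f:\Gamma\to[0,1]$ has mean at most $10\phi$, Chebyshev's inequality gives
$$\Pr_y\left[\mathbb E_zf(y+z)>\tfrac1{10}\right]=O(\phi\mu^2/q^2).\tag{2}$$

*Sound generators.* Call $z$ *sound* if at most a fraction $10\phi$ of the edges $(y,z)$ is deleted. Call $p$ *sound* if $\alpha w(p)$ is sound for more than half of the $\alpha$. Every multiple of such a $w(p)$ is a sum of two sound generators.

By Markov's inequality, at most a fifth of all $p$ are unsound. Some line through $p_i$ therefore contains at least $4q/5-1\ge\mu+1$ sound points. On this line $w$ has degree at most $\mu$. Interpolating, as in the local decoding of Reed–Muller codes, we can write each $\alpha e_i$ as a sum of $2\mu+2$ sound generators. Fix these decompositions.

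*Safe steps.* Let $g(y)$ be the fraction of $z$ for which $(y,z)$ is deleted. Call $y$ *healthy* if $\mathbb E_zg(y+z)\le\frac1{10}$. For such $y$, both $(y+z,z')$ and $(y+z',z)$ survive for at least $\frac45$ of the pairs $z,z'$. Fixing a suitable $z$, we obtain $K(y)\subseteq Z$ of density at least $\frac45$ such that the points of $y+K(y)$ are mutually connected inside $y+Z+Z$.

Call a step from $y$ to $y+z$ *safe* if both ends are healthy and at most a tenth of the edges $(y+z',z)$, $z'\in Z$, are deleted. Then one of these edges with $z'\in K(y)\cap K(y+z)$ survives. It joins $y+K(y)$ to $y+z+K(y+z)$. For sound $z$, (2) shows that the step is unsafe for an $O(\phi\mu^2/q^2)$ fraction of $y$.

*Routes.* Expand each move $y\to y+\alpha e_i$ of a route into its fixed steps. In every round, the positions of the routes form a permutation of $\Gamma$. A union bound over rounds, values of $\alpha$ and steps shows that the fraction of routes with an unsafe step is $O(r\mu^3\phi/q)=O(\phi)$.

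Finally, $g(a)\le\frac12$ and $g(\pi(a))\le\frac12$ for all but a fraction $4\phi$ of $a$. On a safe route with this property, each end $y$ has a surviving edge to $y+K(y)$. All the paths used lie in $R_a$. ∎

#### 4.2.3. Two reductions of the label length

**Lemma 4.5.** *A simple system with $N$ variables and $b$-bit labels can be faithfully transformed into a simple system with $Nb^{1+o(1)}$ variables and labels of $2^{O((\log\log b)^4)}$ bits.*

**Proof.** By padding, assume that $b$ is large. Let $r=\lceil\log s_0/(\log\log s_0)^2\rceil$, and choose a prime $q$ between $s_0^{1/r}$ and $2s_0^{1/r}$. Then Lemma 4.4 applies, and
$$q^r=b^{1+o(1)},\qquad(2r)^{O(r)}=b^{o(1)},\qquad q^{O(\mu^2)}=2^{O((\log\log b)^4)}.$$

Take a table of height $s=q^r$, with rows indexed by $\Gamma$. Split the column constraints of each column into $O(1)$ matchings. Extend each matching to an involution $\pi$ and apply Lemma 4.4.

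We form a periodic system on $V\times\Gamma$. Variable $(x,y)$ holds a value for cell $(x,y)$. For each constraint of column $x$, with ends $a$ and $\pi(a)$, it also holds a *message* if $y\in R_a$. There are three kinds of families.

1. For each $z\in Z$, the variables $(x,y)$ and $(x,y+z)$ must agree on their common messages.
2. One unary family checks, for every column constraint, that the message at $a$ equals the cell value there, and that the message and cell value at $\pi(a)$ satisfy the constraint.
3. For each $\psi_j$, one family checks the row constraints on the cell values.

Repeat each family of the last two kinds $|Z|$ times. Satisfiability is preserved.

Take an assignment with normalized violation $\phi$. In each column, delete the network edges whose checks fail. The deleted fraction is $O(\phi)$ on average over the columns. A column constraint holds if the unary checks at its ends hold and a surviving path in $R_a$ joins those ends. By Lemma 4.4, the cell values violate $O(\phi sN)$ constraints of the table. Lemmas 4.2 and 4.1 complete the transformation. ∎

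**Lemma 4.6.** *A simple system with $N$ variables and $b$-bit labels can be faithfully transformed into a simple system with $N2^{b^{O(1)}}$ variables and $O(1)$-bit labels.*

**Proof.** Take a table of height $s=s_0$, and regard column $x$ as a vector $X_x\in\mathbb F_2^r$ with $r=O(s)$. Introduce one-bit variables $f_x(y)$, for $y\in\mathbb F_2^r$, meant to equal $\langle X_x,y\rangle$. For each pair $z,z'$, one family checks
$$f_x(y)+f_x(y+z)+f_x(y+z')+f_x(y+z+z')=0 .$$

For every $y$, also check every table constraint, reading bit $i$ of column $x$ as $f_x(y+e_i)+f_x(y)$. This takes $\Theta(s)$ periodic families of constant arity. There is one for each row and map $\psi_j$, and one for each index $t$, which handles the $t$-th constraint of every column. Repeat families so that the two kinds are equally numerous. Satisfiability is preserved.

Take an assignment with normalized violation $\phi$. Let $\phi_x$ be the failure rate of the first kind of check in column $x$, so that $\mathbb E_x\phi_x\le2\phi$. Fix $y$ with failure rate at most $\phi_x$, and apply (T4) to $z\mapsto f_x(y+z)+f_x(y)$. It follows that $f_x$ is $\phi_x$-close to an affine function. Let $X_x$ be its linear part. Each bit of $X_x$ is read incorrectly for at most a fraction $2\phi_x$ of $y$.

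Thus a table constraint on columns $x,x'$ that these vectors violate is rejected for a fraction $1-O(\phi_x+\phi_{x'})$ of $y$. Each column meets $O(s)$ constraints, so $O(\phi sN)$ table constraints are violated. Now apply Lemmas 4.2 and 4.1. ∎

### 4.3. Constructing the graph

**Proof of Theorem 2.3.** The formula is a simple system with one variable, one constraint and $b=O(n)$. Its gap is 0 or 1. Two applications of Lemma 4.5 give $n^{1+o(1)}$ variables and labels of $2^{O((\log\log\log n)^4)}=(\log n)^{o(1)}$ bits. Lemma 4.6 then gives a simple system with $N\le n^{1+o(1)}$ variables over a constant alphabet $\Sigma$. It is satisfiable if the formula is, and has gap $\Omega(1)$ otherwise.

Let $G_0$ be its conflict graph on $V\times\Sigma$. It joins different labels of one variable, and joins $(x,\alpha)$ to $(\psi_j(x),\alpha')$ when the corresponding constraint rejects $(\alpha,\alpha')$. A loop forces its vertex into every cover. The edges are given by $t=O(1)$ increasing maps $\chi_1,\dots,\chi_t$, obtained by fixing the two labels and, for the second kind of edge, the family.

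The complement of a vertex cover is a partial assignment that violates no constraint among its labeled variables. Each variable is in $O(1)$ constraints. Hence $\tau(G_0)=(|\Sigma|-1)N$ in the satisfiable case, and $\tau(G_0)$ is larger by $\Omega(N)$ otherwise.

Next we reduce to two maps, using a variant of Kannan's unraveling (see [14]). Replace each vertex $v$ by a path
$$v_1,\ \bar v_1,\ v_2,\ \dots,\ \bar v_{2t-1},\ v_{2t}.$$
Replace the edge from $v$ to $\chi_i(v)$ by an edge from $v_{2i-1}$ to $\chi_i(v)_{2i}$. Call the result $G_1$. The unique minimum cover of each path consists of its $2t-1$ barred vertices. Any other cover of the path can be exchanged for its $2t$ unbarred vertices. So
$$\tau(G_1)=\tau(G_0)+(2t-1)|V(G_0)|.$$

Order the vertices of $G_1$ by subscript and then by $v$, with $\bar v_i$ immediately after $v_i$. Place them in level 0 in this order. The edges $v_i\bar v_i$ are short. All other edges belong to two increasing maps with disjoint domains,
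$$\beta:\bar v_i\mapsto v_{i+1},\qquad\rho:v_{2i-1}\mapsto\chi_i(v)_{2i}.$$

Identify these vertices with their positions. Replace each edge from $p$ to $\beta(p)$ by the path
$$(0,p),\ (1,2p-1),\ (1,2p),\ (0,\beta(p)),$$
which consists of an upward link, a short edge and a downward link. Treat $\rho$ in the same way through level $-1$. The result is a three-level graph $H$ with $O(N)$ vertices and maximum degree at most 3.

Subdividing an edge twice raises $\tau$ by exactly one. If $E$ edges were replaced, then $\tau(H)=\tau(G_1)+E$ and $\tau(H^\circ)=\tau(G_1)+2E$. Let $\kappa$ and $\kappa^\circ$ be the values that these formulas give in the satisfiable case. Both are $O(N)$, and in the unsatisfiable case both are exceeded by $\Omega(N)$. ∎

## 5. Conclusion and discussion

With an unbounded number of strips, the **MWCDC** has a randomized constant-factor approximation but no PTAS unless P = NP. Under ETH, the exponent $O(m)$ in the algorithm of [23] cannot be lowered to $O(m^{1-\eta})$, even for a $(1+\varepsilon_0)$-approximation. The constant $\varepsilon_0$ is very small, and we have not estimated it.

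Both of our representations combine corners with curved arcs. We do not know whether covering by translates of finitely many fixed convex polygons always has a PTAS, or whether the same is true for smooth, positively curved bodies. For disks and squares, the cases $\lambda\le1$ and $\lambda\ge2$ are left open.
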